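# Pan-Private Stream Density Estimation: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The density of a stream is the fraction of a universe of users that occurs in it. Digalakis, Karystinos, and Garofalakis state that two density estimators, `OptBern` and `PPDS`, are $2\varepsilon$-pan-private. These statements are false as printed: both estimators add too little output noise, and the adaptive level of `PPDS` has unbounded privacy loss. We give a short proof of a corrected theorem, based on computing the exact privacy loss of a single stored bit. With the level fixed in advance and the parameters recalibrated, the loss is exactly $2\varepsilon$, and the claimed mean squared error is attained on samples of at least $26/\varepsilon^2$ users. We also show that the level must be fixed, and that no unbiased algorithm can avoid a sample-size condition of this order.

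**Keywords:** differential privacy; pan-privacy; distinct sampling

## 1 Introduction

Differential privacy [6] limits what a published statistic reveals about one person. A streaming algorithm has a second point of exposure, since its memory may be stolen or subpoenaed while it runs. Pan-privacy [7] covers both, by requiring one snapshot of the memory and the final output to be jointly private.

Digalakis, Karystinos, and Garofalakis [5] study density estimation under this requirement. Their main theorem [5, Theorem 5.1] says that, for $\varepsilon\le 1/2$, their estimator `PPDS` is $2\varepsilon$-pan-private and uses its whole privacy budget. Their Theorem 4.1 says the same of its non-adaptive version, `OptBern`. For a sample of $n$ users, their Theorems 4.2 and 5.2 add that the estimate is unbiased, with mean squared error (MSE) at most

$$V(n,\varepsilon)=\frac{1}{4n\tanh^2(\varepsilon/2)}+\frac{2}{n^2\varepsilon^2}.$$

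**Outline & Contributions.** We do not prove the main theorem of [5] as printed, because it is false. We refute it and prove a corrected version.

- Section 3 analyzes the underlying bit-array estimator. One likelihood ratio gives its exact privacy loss, and one moment generating function gives its tail bound. This also reproves the accuracy theorems for `OptBern` at full strength.
- Section 4 uses the loss formula both to refute the printed noise scale and to find the right one. Theorem 4.2 is our main result. Theorem 4.3 shows that its condition on the sample size is necessary up to a constant.
- Section 5 refutes the privacy of `PPDS`, shows that no rule for raising the level can repair it, and gives the corrected estimator.

The proofs are in the Appendix.

## 2 System Models & Definitions

Logarithms are natural. We write $\mathrm{Laplace}(0,1/\lambda)$ for the law with density $\frac\lambda2e^{-\lambda|z|}$ and variance $2/\lambda^2$.

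### 2.1 The Streaming Model

A stream $S$ is a finite sequence of users from a universe $\mathcal U$ of size $U$. Its density $d(S)$ is the fraction of $\mathcal U$ occurring in $S$. For a nonempty sample $\mathcal M\subseteq\mathcal U$, we write $d(S_{\mathcal M})$ for the fraction of $\mathcal M$ occurring in $S$.

An algorithm's state is its entire memory between updates. Each update uses only the state, the arriving user, and fresh coins. The output uses only the final state and fresh coins.

### 2.2 Privacy Definition: Pan-Privacy

We write $A|B$ for the stream $AB$ with an intrusion just after $A$. The adversary's *view* consists of the state after $A$ and the output after $AB$.

**Definition 2.1 (Adjacency).** $A|B$ and $A'|B'$ are adjacent if, for some user $u$, erasing all occurrences of $u$ makes $A$ equal to $A'$ and $B$ equal to $B'$.

**Definition 2.2 (Pan-privacy [7]).** An algorithm is $c$-pan-private if its views $W,W'$ on adjacent inputs satisfy $\mathbb P(W\in E)\le e^c\,\mathbb P(W'\in E)$ for every event $E$. Its *privacy loss* is the least such $c$.

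Our counterexamples use only pairs in which $u$ occurs in one stream and is absent from the other. This is the case considered in the proofs of [5].

### 2.3 Related Work: Pan-Private Algorithms

The bit-array estimator is due to Dwork et al. [7], building on randomized response [13]. So is the plan of charging the state and the output separately. The symmetric Bernoulli parameters and the combination with Distinct Sampling [8] come from [5], whose style of privacy argument also appears in the thesis [4]. We know of no earlier correction.

Mir et al. [12] and Balcer et al. [1] prove pan-private lower bounds that grow with the universe size. Hehir et al. [10] analyze randomized response on distinct-count sketches.

We borrow three further ideas. The factor $K$ in Theorem 3.1 is the one familiar from amplification by subsampling [2]. Comparing sampling without replacement to sampling with replacement goes back to Hoeffding [11]. Our lower bound continues the computation from a captured state, as in [12], and changes measure in the spirit of Chapman and Robbins [3].

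## 3 Conventional Pan-Private Density Estimator

We leave the two parameters of the estimator free. For $\eta,\lambda>0$, put

$$p=\frac{e^\eta}{1+e^\eta},\qquad q=1-p,\qquad \tau=p-q=\tanh\frac\eta2 .$$

> **Algorithm 1.**
>
> 1. Choose a sample $\mathcal M$ of $n$ users, independently of the stream.
> 2. For each $u\in\mathcal M$, draw $b_u\sim\mathrm{Bernoulli}(q)$.
> 3. Whenever a user $u\in\mathcal M$ arrives, redraw $b_u\sim\mathrm{Bernoulli}(p)$.
> 4. At the end, draw $Z\sim\mathrm{Laplace}(0,1/\lambda)$ and return
> $$\tilde d=\frac{\sum_{u\in\mathcal M}b_u+Z-nq}{n\tau}.$$

All draws are independent. The state consists of the sample and the bits.

### 3.1 Analysis

We treat privacy first and then accuracy.

**Theorem 3.1.** *Let $K=q+pe^\lambda$. The privacy loss of Algorithm 1 is exactly $\eta+\log K$. A loss of $\log K$ already occurs between $A|u$ and $A|\emptyset$, for any user $u$ who can be sampled and any stream $A$ omitting $u$.*

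**Theorem 3.2.** *For a fixed sample $\mathcal M$, the estimate $\tilde d$ has mean $d(S_{\mathcal M})$ and MSE*

$$\frac{pq}{n\tau^2}+\frac{2}{(n\lambda\tau)^2}.$$

**Theorem 3.3.** *If $\mathcal M$ is a uniformly random set of $n$ users, then for every $\alpha>0$,*

$$\mathbb P\big(|\tilde d-d(S)|\ge\alpha\big)\le 2e^{-n\tau^2\alpha^2/2}+e^{-n\lambda\tau\alpha/2}.$$

*In particular, if $\lambda\ge\tau\alpha$ and $n\ge 2\log(3/\beta)/(\tau\alpha)^2$, this probability is at most $\beta$.*

The corresponding proof in [5] separates sampling error from the error of the bits, and carries four tuning parameters. Ours bounds both errors in one step and needs no tuning.

## 4 Corrected Pan-Private Density Estimator

From now on $0<\varepsilon\le1/2$. We use the bounds $x-x^3/3\le\tanh x\le x$ for $x\ge0$, which give $0.48\,\varepsilon\le\tanh(\varepsilon/2)\le\varepsilon/2$.

### 4.1 On the Printed Noise Scale

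`OptBern` takes a uniform sample, sets $\eta=\varepsilon$, and adds $\mathrm{Laplace}(0,1/(\varepsilon n))$ noise *after* dividing by $n\tau$. It is therefore Algorithm 1 with $\lambda=\varepsilon/\tau\ge2$. Substituting this value in Theorems 3.2 and 3.3 proves Theorems 4.2 and 4.3 of [5]. Substituting it in Theorem 3.1 gives

$$K\ge\frac{1+e^2}{2}>4>e^{2\varepsilon}.$$

**Corollary 4.1.** *`OptBern` is not $2\varepsilon$-pan-private for any $\varepsilon\in(0,1/2]$ or any sample size.*

The argument in [5] takes the sensitivity of the estimate to be $1/n$, but changing one bit moves the estimate by $1/(n\tau)$. The printed guarantee for `OptBern` would hold if intrusions occurred only after the last update, since the output would then be a randomized function of the observed state. The model of [5], however, allows an intrusion at any time.

### 4.2 Estimator & Analysis

Solving $\eta+\log K=2\varepsilon$ for $\lambda$ gives the right noise scale.

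**Theorem 4.2 (Main theorem).** *Let $\varepsilon\le\eta\le4\varepsilon/3$, and run Algorithm 1 with*

$$\lambda=\log\Big(1+\frac{e^{2\varepsilon-\eta}-1}{p}\Big).$$

1. *The privacy loss is exactly $2\varepsilon$.*
2. *For a fixed sample, $\tilde d$ is unbiased for $d(S_{\mathcal M})$. If $\eta=4\varepsilon/3$ and $n\ge26/\varepsilon^2$, its MSE is at most $V(n,\varepsilon)$.*
3. *For a uniform sample and $\alpha,\beta\in(0,1)$, we have $\mathbb P(|\tilde d-d(S)|\ge\alpha)\le\beta$ whenever $n\ge 9\log(3/\beta)/(\varepsilon\alpha)^2$.*

The choice $\eta=\varepsilon$ changes only the last line of `OptBern`, and gives $\lambda=\log(1+2\sinh\varepsilon)$. Each bit then has likelihood ratios exactly $e^{\pm\varepsilon}$, which is what [5] means by using the whole budget. By Theorem 3.2, this choice keeps the first term of $V$ and enlarges the second. The choice $\eta=4\varepsilon/3$ recovers the whole bound $V$.

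### 4.3 On Small Samples

No other algorithm can remove the condition on $n$ in part 2.

**Theorem 4.3.** *Fix a sample $\mathcal M$ of $n$ users. Suppose that a $c$-pan-private algorithm is unbiased for $d(S_{\mathcal M})$ on every stream $S$. Then, on every stream that omits some user of $\mathcal M$, its MSE is at least*

$$\frac{1}{n^2(e^c-1)^4}.$$

*For $c=2\varepsilon$ and $n\le1/(500\varepsilon^2)$, this exceeds $V(n,\varepsilon)$.*

## 5 Pan-Private Distinct Sampling

### 5.1 Overview of `PPDS`

Take $U=2^Q$, and let $h$ be the hash function of [5], a random affine permutation of the integers modulo $2^Q$. A user $u$ *qualifies* at level $L$ if $2^L$ divides $h(u)$.

`PPDS` stores a level $L$, initially $0$, and a set $D$ of qualifying users. Membership in $D$ plays the role of the bit $b_u$, with $\eta=\varepsilon$. An initial pass inserts each qualifying user with probability $q$. Each later arrival of a qualifying user resets that user's membership, to "present" with probability $p$.

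When $|D|$ reaches a capacity $m$, the level rises and the users who no longer qualify are evicted. The output is that of `OptBern` with $n=U/2^L$.

### 5.2 Estimator & Analysis

Every arrival of a user is another chance to trigger an overflow, and the level records that overflow permanently. The proof in [5] treats $L$ as fixed and so misses this leak.

**Theorem 5.1.** *`PPDS` is not $2\varepsilon$-pan-private for any $\varepsilon\in(0,1/2]$ or any capacity $m\ge1$. If $m\le U$, its final state alone has unbounded privacy loss.*

For the same reason, Theorem 5.2 of [5] fails as a statement conditional on the final level. Given $L=0$ we have $|D|<m$, so for $m\le qU$ the conditional mean of the estimate is negative. That theorem does hold for a level chosen in advance, by Theorem 3.2.

A different overflow rule cannot help.

**Theorem 5.2.** *Suppose that the state of an algorithm determines a level in $\{0,\dots,R\}$ which updates never decrease. If the algorithm is $c$-pan-private on streams of arbitrary length for some finite $c$, then on every stream the level almost surely keeps its initial value.*

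We therefore fix the level $\ell\in\{0,\dots,Q\}$ before drawing any bit. The qualifying users form a sample of $n=U/2^\ell$ users, independent of the stream. We store the membership of $u$ as one bit at address $h(u)/2^\ell$, so nothing can overflow. This is an instance of Algorithm 1, and Theorem 4.2 applies.

**Corollary 5.3 (Corrected `PPDS`).** *With the level fixed at $\ell$ and the parameters of Theorem 4.2, the estimator has privacy loss exactly $2\varepsilon$ and is unbiased for $d(S_{\mathcal M})$. If $\eta=4\varepsilon/3$ and $U/2^\ell\ge26/\varepsilon^2$, its MSE satisfies the bound stated in [5]:*

$$\mathbb E\big[(\tilde d-d(S_{\mathcal M}))^2\big]\le\frac{2^{\ell-2}}{U\tanh^2(\varepsilon/2)}+\frac{2^{2\ell+1}}{U^2\varepsilon^2}.$$

Besides the hash function, the state takes $n$ bits. Any $n\le mQ$ thus fits in the memory that `PPDS` reserves for its $m$ identifiers.

## 6 Conclusions

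The privacy of the bit-array estimator is described exactly by the formula $\eta+\log(q+pe^\lambda)$. It shows that the noise in [5] is too small, and it gives the noise that spends exactly $2\varepsilon$. The corrected theorem gives up two things: the adaptive level, and the MSE bound on samples smaller than a constant times $\varepsilon^{-2}$. Both concessions are necessary. We have not determined the best constant, which lies between $1/500$ and $26$.

## Appendix A: Proofs for Section 3

**Proof of Theorem 3.1.** Let two inputs differ only in user $u$. Condition on $\mathcal M$ and on the coins of all other users, which have the same law in both runs. If $u\notin\mathcal M$, the two views have the same law.

Otherwise, both views are the same function of the pair $(a,y)$, where $a$ is $b_u$ at the intrusion and $y$ is the final $b_u$ plus $Z$. Let $\varphi$ be the density of $Z$, and let $b\sim\mathrm{Bernoulli}(p)$. On input $A|B$, the pair has density $\pi(a)f_a(y)$, where

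$$\pi=\begin{cases}\mathrm{Bernoulli}(p)&u\in A,\\ \mathrm{Bernoulli}(q)&u\notin A,\end{cases}
\qquad
f_a(y)=\begin{cases}\mathbb E\,\varphi(y-b)&u\in B,\\ \varphi(y-a)&u\notin B.\end{cases}$$

The two choices of $\pi$ differ by a factor of at most $p/q=e^\eta$. The two choices of $f_a(y)$ have ratio $\mathbb E\,r$, where $r=\varphi(y-b)/\varphi(y-a)$. If $b=a$, then $r=1$. Otherwise, which has probability at most $p$, both $r$ and $1/r$ are at most $e^\lambda$. Hence $\mathbb E\,r\le K$, and by convexity $1/\mathbb E\,r\le\mathbb E[1/r]\le K$. The loss is therefore at most $\eta+\log K$.

For equality, let $A$ omit $u$, and consider the inputs $A|u$, $A|\emptyset$, and $Au|\emptyset$. No other user arrives after the intrusion, so the view determines $(a,y)$. Since $\varphi(y-1)=e^\lambda\varphi(y)$ for $y\ge1$, the event $\{u\in\mathcal M,\ a=0,\ y\ge1\}$ has probabilities in the proportion $pK:p:q$ on these three inputs. This gives the ratios $K$ and $e^\eta K$. ∎

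**Proof of Theorem 3.2.** The final bits and $Z$ are independent. Bit $b_u$ has mean $q+\tau\mathbf 1[u\in S]$ and variance $pq$. Thus $\tilde d$ has mean $d(S_{\mathcal M})$ and variance $(npq+2/\lambda^2)/(n\tau)^2$. ∎

**Proof of Theorem 3.3.** We use two classical inequalities.

- *Maclaurin's inequality* [9]: for a list of nonnegative numbers, the average product over its $n$-element subsets is at most the $n$-th power of its mean.
- *Hoeffding's lemma* [11]: $1-x+xe^\theta\le e^{\theta x+\theta^2/8}$ for $x\in[0,1]$ and $\theta\in\mathbb R$.

Let $X$ be the sum of the final bits. For $u\in\mathcal U$, put $x_u=q+\tau\mathbf 1[u\in S]$. These numbers have mean $x=q+\tau d(S)$, so

$$\mathbb E\,e^{\theta X}=\mathbb E\prod_{u\in\mathcal M}(1-x_u+x_ue^\theta)\le(1-x+xe^\theta)^n\le e^{n\theta x+n\theta^2/8}.$$

Markov's inequality with $\theta=\pm4t/n$ gives $\mathbb P(|X-nx|\ge t)\le2e^{-2t^2/n}$. Also $\mathbb P(|Z|\ge t)=e^{-\lambda t}$. Since $n\tau(\tilde d-d(S))=(X-nx)+Z$, a union bound with $t=n\tau\alpha/2$ proves the inequality. If $\lambda\ge\tau\alpha$, its right side is at most $3e^{-n\tau^2\alpha^2/2}$. ∎

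## Appendix B: Proofs for Section 4

**Proof of Theorem 4.2.** Our choice of $\lambda$ gives $K=e^{2\varepsilon-\eta}$, so part 1 is Theorem 3.1.

Since $K\le e^\lambda$, we have $\lambda\ge2\varepsilon-\eta\ge\eta/2\ge\tau\ge0.48\,\varepsilon$. Part 3 now follows from Theorem 3.3, because $2/0.48^2<9$.

For part 2, Theorem 3.2 gives unbiasedness. Let $\eta=4\varepsilon/3$. Then $pq/\tau^2=1/(4\sinh^2(\eta/2))\le1/\eta^2$. Moreover $\lambda\ge2\varepsilon/3$ and $\tau\ge\frac{26}{27}\cdot\frac{2\varepsilon}3$, so $2/(\lambda\tau)^2\le11/\varepsilon^4$. For $n\varepsilon^2\ge26$, the MSE is therefore at most

$$\Big(\frac9{16}+\frac{11}{26}\Big)\frac1{n\varepsilon^2}<\frac1{n\varepsilon^2}\le V(n,\varepsilon).\qquad∎$$

**Proof of Theorem 4.3.** Put $\delta=e^c-1$. Views $W,W'$ on adjacent inputs have likelihood ratio in $[e^{-c},e^c]$. Hence, for every integrable $F$,

$$|\mathbb EF(W')-\mathbb EF(W)|\le\delta\,\mathbb E|F(W)|.\tag{1}$$

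Let $A$ omit $u\in\mathcal M$, and let $s$ and $s'$ be the states after $A$ and $Au$. For a state $\sigma$, let $g(\sigma)$ be the expected output if one more $u$ is processed from $\sigma$, minus the expected output if the stream ends at $\sigma$. Unbiasedness on $A$, $Au$, and $Auu$ gives $\mathbb Eg(s)=1/n$ and $\mathbb Eg(s')=0$. Applying (1) to $A|\emptyset$ and $Au|\emptyset$ yields

$$1/n\le\delta\,\mathbb E|g(s)|.$$

Next apply (1) to $A|\emptyset$ and $A|u$, with $F=\operatorname{sign}(g(s))\,(\tilde d-d(A_{\mathcal M}))$. The two means differ by exactly $\mathbb E|g(s)|$, so

$$\mathbb E|g(s)|\le\delta\,\mathbb E|\tilde d-d(A_{\mathcal M})|,$$

where $\tilde d$ is the output on $A$. The mean absolute error on $A$ is thus at least $1/(n\delta^2)$, and Cauchy–Schwarz gives the MSE bound.

For $c=2\varepsilon\le1$ we have $\delta\le3.5\,\varepsilon$, so the bound is at least $1/(151\,n^2\varepsilon^4)$. On the other hand, $V(n,\varepsilon)\le3.1/(n\varepsilon^2)$. The first quantity is larger when $n\varepsilon^2\le1/500$. ∎

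## Appendix C: Proofs for Section 5

**Proof of Theorem 5.1.** If $m>U$, the level never rises. Then `PPDS` is `OptBern` with $\mathcal M=\mathcal U$, and Corollary 4.1 applies.

Suppose $m\le U$, and number the users $1,\dots,U$. Let $A=(1,\dots,m-1)$, and let $E$ be the event that $L=0$ and $D=\{1,\dots,m-1\}$. After $A$, this event has some probability $\gamma>0$, since the initial pass may insert nobody and each arrival may insert its user.

Now append $k$ occurrences of user $m$. While $L=0$, these change no other user's membership. So $E$ holds at the end exactly when it held after $A$ and none of the $k$ arrivals inserted user $m$, since an insertion would fill $D$ and raise the level. This has probability $\gamma q^k$.

The two streams are adjacent, so the loss is at least $k\log(1/q)>k\log2$. This is unbounded in $k$, and exceeds $2\varepsilon$ already at $k=2$. ∎

**Proof of Theorem 5.2.** Fix a stream $S$ and a user $u$. Let $g(\sigma)$ be the probability that the level rises when $u$ arrives in state $\sigma$. Let $\rho_j$ be the mean of $g$ at the state reached after $S$ followed by $j$ copies of $u$.

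Each of these streams is adjacent to $S$, so $\rho_j\ge e^{-c}\rho_0$. The level can rise at most $R$ times, so for every $k$,

$$k\,e^{-c}\rho_0\le\rho_0+\dots+\rho_{k-1}\le R.$$

Hence $\rho_0=0$. As $S$ and $u$ were arbitrary, every update leaves the level unchanged almost surely. ∎
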